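\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DROCULO}{\texttt{DROCULO}}

\title{A Short Proof for Decentralized Projection-free\\ Online Upper-Linearizable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Pedramfar and Aggarwal showed that, for every $\theta\in[0,1]$, a network of agents can maximize upper-linearizable functions online with $O(T^{1-\theta/2})$ approximate regret, $O(T^\theta)$ communication rounds and $O(T^{2\theta})$ linear optimization calls. We give a short, self-contained proof for the same algorithm, valid for all of its parameters and with smaller explicit bounds. The regret bound follows from one distance inequality evaluated at two points: the mean decision of the agents, and the comparator. We also construct the infeasible projection oracle that the original proof imports. It takes a single Frank--Wolfe loop, and its cost does not depend on the starting point.
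\end{abstract}

\section{Introduction}

In sensor networks and other multi-agent systems, each agent sees only its own part of a changing objective, but is judged on the whole. Two resources are scarce: messages between neighbors, and computation over the feasible set, where linear optimization can be much cheaper than projection. The algorithm \DROCULO{} of \citet{lu2025} trades both resources against regret. It applies to upper-linearizable objectives, which include concave functions and several classes of DR-submodular functions.

The algorithm is simple, but its analysis is long. That analysis follows the network average of the iterates. Since projection does not commute with averaging, the average is perturbed by projection residuals. These have to be bounded, propagated through powers of the weight matrix, and controlled again in the cross terms of the regret. The projection itself comes from an imported lemma about two nested loops. This paper shows that the residuals, the matrix powers and the outer loop can all be removed (Table~\ref{tbl}).

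\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs}\label{tbl}
\smallskip
\begin{tabular}{|l|p{6.6cm}|p{5.2cm}|}
\hline
Part & \citet{lu2025}, following \citet{liao2023} & This paper\\
\hline
Consensus & A residual lemma, two unrolled matrix recursions and three disagreement estimates & A one-line scalar recursion\\
\hline
Regret & Perturbed dynamics of the average, with residual cross terms & One expanded square, which telescopes\\
\hline
Projection & Imported: nested loops and the Frank--Wolfe duality gap theorem & Proved here: one loop and one expanded square per step\\
\hline
Oracle count & A warm-start estimate inserted in a quartic bound & The same bound for every input\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item \textbf{A short proof at full strength.} We prove Theorems~1 and~2 of \citet{lu2025} for every block size, step size and tolerance, with no loss in any parameter. The printed statement needs two corrections, both implicit in its original proof: a missing factor $T$, and the meaning of $\lambda_2$. Appendix~\ref{apdx:examples} shows that it is false without either one. The stated rates are unchanged.
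\item \textbf{A one-loop infeasible projection.} Lemma~\ref{lem:ip} meets the specification used by \DROCULO{} with at most $16R^2/(3\epsilon)$ linear optimization calls, where $R$ is the radius of the feasible set and $\epsilon$ is the tolerance.
\end{enumerate}

\noindent\textbf{Technical Novelty}
\begin{enumerate}
\item An infeasible projection need not be a nonexpansive map. It only promises not to increase distances to \emph{feasible} points, and the mean of the projected iterates may be infeasible. We therefore measure their spread around the mean of the previous \emph{decisions}, which is feasible. Consensus then follows from the same inequality as regret.
\item The classical Triangle Algorithm for convex hull membership stops with either a nearby feasible point or a certificate of non-membership. We observe that this certificate is already an infeasible projection.
\end{enumerate}

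Section~\ref{sec:related} credits earlier work, Section~\ref{sec:prelim} fixes the setting and builds the oracle, and Section~\ref{sec:main} contains the rest of the proof. Neither appendix is used in it.

\section{Related Works}\label{sec:related}

{\bf Decentralized Online Upper-Linearizable Maximization:}
Upper-linearizable functions are due to \citet{pedramfar2024}. The update rule of \DROCULO{} and its residual-based analysis originate in \citet{liao2023}, for monotone DR-submodular functions. Our Step~3, which passes from linear rewards to the objectives, follows \citet{lu2025}. \citet{wan2026} reduce decentralized DR-submodular maximization to decentralized online convex optimization. By inserting other algorithms, based on accelerated gossip, they obtain a better dependence on the network than the one proved here. Their reduction takes the regret and consensus guarantees of those algorithms as input.

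\medskip\noindent{\bf Decentralized Projected Gradient Methods:}
Telescoping a squared distance is the argument of \citet{zinkevich2003}. For exact projections, summing this potential over the agents is classical \citep{nedic2010,ram2010}. Closest in spirit to our analysis is that of \citet{choi2023}. For offline strongly convex problems with exact projections, they avoid residuals by using the contraction property to derive one-step recursions for both the consensus error and the distance to the optimum.

\medskip\noindent{\bf Projection by Linear Optimization:}
The oracle used by \citet{lu2025} was constructed by \citet{garber2022}. It repeatedly runs Frank--Wolfe to find a separating hyperplane and then moves the target point. For a single learner, \citet{aggarwal2026} gives a short proof of the regret--oracle trade-off and a matching lower bound. His update also has one loop, but it allows an additive error in the distance inequality, so it is not an infeasible projection. Our loop is the method of \citet{frank1956} with the ``witness'' stopping test from the Triangle Algorithm of \citet{kalantari2015}, a combination studied for membership problems by \citet{filippozzi2021}. The test and the order of the iteration count are not new; our contribution is their use as the oracle of \DROCULO.

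\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

There are $N$ agents on an undirected graph, with a nonnegative weight matrix $A=[a_{ij}]$ supported on the edges and the diagonal. In one communication round, each agent $i$ learns $\sum_j a_{ij}\mathbf{s}^j$, where $\mathbf{s}^j$ is the state of agent $j$.

\begin{assumption}\label{asm:A}
$A$ is symmetric and doubly stochastic, and its second largest eigenvalue magnitude, $\lambda_2:=\|A-\frac1N\mathbf{1}\mathbf{1}^\top\|_{\mathrm{op}}$, is less than $1$.
\end{assumption}

\begin{assumption}\label{asm:K}
The set $\K\subset\mathbb{R}^d$ is compact and convex, and $R:=\max_{\x\in\K}\|\x\|>0$.
\end{assumption}

A \emph{tuple} $Z=(\z^1,\dots,\z^N)$ holds one vector per agent. We write
\[
\ip{Z}{W}=\frac1N\sum_i\ip{\z^i}{\mathbf{w}^i},\qquad \|Z\|^2=\ip ZZ,\qquad \bar Z=\frac1N\sum_i\z^i,\qquad (AZ)^i=\sum_j a_{ij}\z^j .
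\]
Thus $\frac1N\sum_i\|\z^i\|\le\|Z\|$ and $\|\z^j\|\le\sqrt N\|Z\|$. A point $\z\in\mathbb{R}^d$ is identified with the tuple $(\z,\dots,\z)$, which has the same norm and is fixed by $A$. For every tuple $Z$ and point $\z$,
\begin{equation}\label{eq:facts}
\|Z-\bar Z\|\le\|Z-\z\|,\qquad \|AZ-\z\|\le\|Z-\z\|,\qquad \|AZ-\bar Z\|\le\lambda_2\|Z-\bar Z\|.
\end{equation}
These hold because the mean minimizes the mean squared distance, because $\|A\|_{\mathrm{op}}=1$, and because $AZ-\bar Z=(A-\frac1N\mathbf{1}\mathbf{1}^\top)(Z-\bar Z)$, respectively.

\subsection{Upper-Linearizable Functions}

A class $\mathcal F$ of functions on $\K$ is \emph{upper-linearizable} with constants $\alpha\in(0,1]$, $\beta>0$ and maps $h:\K\to\K$, $\g:\mathcal F\times\K\to\mathbb{R}^d$ if
\begin{equation}\label{eq:ul}
\alpha f(\y)-f(h(\x))\le\beta\ip{\g(f,\x)}{\y-\x}\qquad\text{for all } f\in\mathcal F,\ \x,\y\in\K.
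\end{equation}

\subsection{Problem Formulation}

An adversary fixes functions $f_{t,i}\in\mathcal F$ for $t\in[T]$ and $i\in[N]$. (Appendix~\ref{apdx:adaptive} allows it to adapt.) In round $t$, agent $i$ plays $\hat\x_t^i\in\K$ and makes one query about $f_{t,i}$. The $\alpha$-regret of agent $j$ is
\[
\mathcal R_\alpha^j=\max_{\uu\in\K}\ \sum_{t=1}^T\frac1N\sum_{i=1}^N\Big(\alpha f_{t,i}(\uu)-f_{t,i}(\hat\x_t^j)\Big).
\]

\subsection{Set Oracles}

The agents access $\K$ through a linear optimization oracle (LOO), which maximizes a given linear function over $\K$. An \emph{infeasible projection oracle} $\mathcal O_{IP}$ receives $\x_0\in\K$, $\y_0\in\mathbb{R}^d$ and $\epsilon>0$. It returns $\x\in\K$ and a point $\tilde\y$ of norm at most $R$ such that
\begin{equation}\label{eq:ip}
\|\x-\tilde\y\|^2\le3\epsilon,\qquad \|\tilde\y-\z\|\le\|\y_0-\z\|\quad\text{for all }\z\in\K.
\end{equation}

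\begin{algorithm}[ht]
\caption{One-loop infeasible projection $\mathcal O_{IP}(\x_0,\y_0,\epsilon)$}\label{alg:ip}
\begin{algorithmic}[1]
\STATE $\x\gets\x_0$, \quad $\y\gets\y_0/\max\{1,\|\y_0\|/R\}$
\WHILE{$s:=\|\y-\x\|^2>3\epsilon$}
\STATE Call the LOO to get $\vv\in\arg\max_{\z\in\K}\ip{\y-\x}{\z}$
\STATE \textbf{if} $2\ip{\y-\x}{\vv-\x}\le s$ \textbf{then return} $(\x,\x)$
\STATE $\x\gets\x+\sigma(\vv-\x)$, where $\sigma=s/(8R^2)$
\ENDWHILE
\STATE \textbf{return} $(\x,\y)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ip}
Algorithm~\ref{alg:ip} is an infeasible projection oracle and makes at most $16R^2/(3\epsilon)$ LOO calls.
\end{lemma}

\begin{proof}
The point $\y$ is the projection of $\y_0$ onto the ball of radius $R$ about the origin. This ball contains $\K$, so $\|\y-\z\|\le\|\y_0-\z\|$ for all $\z\in\K$. While $\x\in\K$ we have $s\le4R^2$ and $\sigma\le\frac12$, so $\x$ stays in $\K$. Hence the output of line~7 is valid. So is the output of line~4, since there, for every $\z\in\K$,
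\[
\|\y-\z\|^2-\|\x-\z\|^2=s-2\ip{\y-\x}{\z-\x}\ge s-2\ip{\y-\x}{\vv-\x}\ge0.
\]
If the test in line~4 fails, the next value of $s$ is
\[
s-2\sigma\ip{\y-\x}{\vv-\x}+\sigma^2\|\vv-\x\|^2\le s-\sigma s+4R^2\sigma^2=s\Big(1-\frac1q\Big),\qquad q:=\frac{16R^2}{s}\ge4 .
\]
So from one call to the next, $q$ rises to at least $q/(1-1/q)\ge q+1$. At the $k$th call, therefore, $k\le q<16R^2/(3\epsilon)$.
\end{proof}

\section{Main Result for Decentralized Online Upper-Linearizable Optimization}\label{sec:main}

The remaining assumptions are those of \citet{lu2025}, except that we do not need the objectives themselves to be differentiable or Lipschitz.

\begin{assumption}\label{asm:F}
The class $\mathcal F$ satisfies \eqref{eq:ul}, and each map $\g_{t,i}:=\g(f_{t,i},\cdot)$ is $L_1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{asm:G}
When agent $i$ queries a point $\x$ in round $t$, the response $\oo_t^i$ has norm at most $G$ and, conditionally on the past, has mean $\g_{t,i}(\x)$.
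\end{assumption}

\subsection{Algorithm}

Algorithm~\ref{alg:main} restates \DROCULO. As in the source, the block size $K$ divides $T$, and block $m$ is $\mathcal T_m=\{(m-1)K+1,\dots,mK\}$.

\begin{algorithm}[ht]
\caption{\DROCULO{} \citep{lu2025}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} block size $K$, step size $\eta>0$, tolerance $\epsilon>0$, point $\cc\in\K$
\STATE $\x_1^i=\tilde\y_1^i=\cc$ for all $i$
\FOR{$m=1,\dots,T/K$, and all agents $i$ in parallel}
\STATE In each round $t\in\mathcal T_m$, play $h(\x_m^i)$ and query $\x_m^i$ to obtain $\oo_t^i$
\STATE Exchange $(\x_m^i,\tilde\y_m^i)$ with the neighbors
\STATE $(\x_{m+1}^i,\tilde\y_{m+1}^i)\gets\mathcal O_{IP}\big(\sum_j a_{ij}\x_m^j,\ \sum_j a_{ij}\tilde\y_m^j+\eta\sum_{t\in\mathcal T_m}\oo_t^i,\ \epsilon\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Result and Analysis}

\begin{theorem}\label{thm:base}
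Let Assumptions~\ref{asm:A}--\ref{asm:G} hold, and put
\[
\Delta:=2\sqrt{3\epsilon}+(\sqrt N+1)\,\frac{\eta KG+\sqrt{3\epsilon}}{1-\lambda_2}.
\]
With any infeasible projection oracle, Algorithm~\ref{alg:main} uses $T/K$ communication rounds, and every agent $j$ satisfies
\begin{equation}\label{eq:main}
\E[\mathcal R_\alpha^j]\le\beta\left[\frac{2R^2}{\eta}+\frac{\eta TKG^2}{2}+(G+2L_1R)\,T\Delta\right].
\end{equation}
With Algorithm~\ref{alg:ip} as the oracle, each agent makes at most $16R^2T/(3\epsilon K)$ LOO calls. In particular, $\epsilon=K^2\eta^2G^2$ gives regret $O(1/\eta+\eta TKG^2)$ with $O(T/(\epsilon K))$ calls, where the constants depend on $\beta$, $R$, $N$, $\lambda_2$ and $L_1/G$.
\end{theorem}

\begin{proof}
Let $\delta=\sqrt{3\epsilon}$, and form the tuples $X_m=(\x_m^i)_i$, $Y_m=(\tilde\y_m^i)_i$ and $O_m=(\sum_{t\in\mathcal T_m}\oo_t^i)_i$. Then $\|O_m\|\le KG$. By \eqref{eq:ip}, $\|\x_m^i-\tilde\y_m^i\|\le\delta$ for all $i$ and $m$, and
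\begin{equation}\label{eq:key}
\|Y_{m+1}-\z\|\le\|AY_m+\eta O_m-\z\|\qquad\text{for all }\z\in\K. \tag{$\star$}
\end{equation}

\noindent{\bf Step 1. Consensus: take $\z=\bar X_m$.}
This point lies in $\K$ and is within $\delta$ of $\bar Y_m$. By \eqref{eq:facts} and \eqref{eq:key}, the spread $D_m:=\|Y_m-\bar Y_m\|$ satisfies
\[
D_{m+1}\le\|Y_{m+1}-\bar X_m\|\le\|AY_m+\eta O_m-\bar X_m\|\le\lambda_2D_m+\eta KG+\delta .
\]
Since $D_1=0$, we get $D_m\le(\eta KG+\delta)/(1-\lambda_2)$. Passing through $\bar Y_m$ and $\tilde\y_m^j$, the triangle inequality gives $\|Y_m-\x_m^j\|\le D_m+\sqrt N D_m+\delta\le\Delta-\delta$. Hence
\begin{equation}\label{eq:cons}
\|AY_m-\x_m^j\|\le\Delta\qquad\text{and}\qquad\|X_m-\x_m^j\|\le\Delta .
\end{equation}

\noindent{\bf Step 2. Linear regret: take $\z=\uu$,} the maximizer in the definition of $\mathcal R_\alpha^j$.
Squaring \eqref{eq:key} and using $\|AY_m-\uu\|\le\|Y_m-\uu\|$ gives
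\[
\ip{O_m}{\uu-AY_m}\le\frac{\|Y_m-\uu\|^2-\|Y_{m+1}-\uu\|^2}{2\eta}+\frac{\eta K^2G^2}{2}.
\]
By \eqref{eq:cons}, replacing $AY_m$ with $\x_m^j$ on the left costs at most $KG\Delta$. Summing over the $T/K$ blocks,
\begin{equation}\label{eq:lin}
\sum_m\ip{O_m}{\uu-\x_m^j}\le\frac{\|\cc-\uu\|^2}{2\eta}+\frac{\eta TKG^2}{2}+GT\Delta .
\end{equation}

\noindent{\bf Step 3. The objectives.}
For $t\in\mathcal T_m$, Assumption~\ref{asm:F} and $\|\uu-\x_m^j\|\le2R$ give
\begin{equation}\label{eq:obj}
\alpha f_{t,i}(\uu)-f_{t,i}(h(\x_m^j))\le\beta\ip{\g_{t,i}(\x_m^i)}{\uu-\x_m^j}+2\beta L_1R\,\|\x_m^i-\x_m^j\| .
\end{equation}
The point $\uu$ is deterministic, and $X_m$ is known before round $t$. So in expectation we may replace $\g_{t,i}(\x_m^i)$ with $\oo_t^i$. Averaging over $i$, summing over $t$ and using \eqref{eq:cons}, we obtain
\[
\E[\mathcal R_\alpha^j]\le\beta\,\E\sum_m\ip{O_m}{\uu-\x_m^j}+2\beta L_1RT\Delta .
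\]
Now \eqref{eq:lin} and $\|\cc-\uu\|\le2R$ prove \eqref{eq:main}.

\smallskip\noindent{\bf Communication and LOO calls.}
In each of the $T/K$ blocks, an agent communicates once and calls $\mathcal O_{IP}$ once, so Lemma~\ref{lem:ip} gives the count. Finally, $\epsilon=K^2\eta^2G^2$ makes $\Delta=O(\eta KG)$.
\end{proof}

Choosing the parameters gives the trade-off.

\begin{theorem}\label{thm:main}
In Theorem~\ref{thm:base}, take $\theta\in[0,1]$, $K=T^{1-\theta}$, $\eta=1/\sqrt{KT}$ and $\epsilon=K^2\eta^2$. Then every agent has $\E[\mathcal R_\alpha^j]=O(T^{1-\theta/2})$, with $O(T^\theta)$ communication rounds and $O(T^{2\theta})$ LOO calls.
\end{theorem}

\begin{proof}
We have $1/\eta=\eta TK=T\sqrt\epsilon=T^{1-\theta/2}$, $T/K=T^\theta$ and $T/(\epsilon K)=T^{2\theta}$. If $T^{1-\theta}$ is not an integer dividing $T$, round $K$ up and shorten the last block. The proof of Theorem~\ref{thm:base} then applies with $K\lceil T/K\rceil\le2T$ in place of $T$ in the bounds.
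\end{proof}

\begin{remark}[Comparison with the original statement]\label{rmk:compare}
Theorem~1 of \citet{lu2025} allows $\frac{27R^2T}{\epsilon K}(8.5+5.5\rho+\rho^2)$ LOO calls, where $\rho=K^2\eta^2G^2/\epsilon$. This exceeds our count for all parameters. Its regret bound, with the boxed factor restored, is
\begin{equation}\label{eq:source}
\begin{aligned}
&\beta\left[\frac{2R^2}{\eta}+\frac{18\epsilon T}{\eta K}+7\eta TKG^2+13TG\sqrt{3\epsilon}\right]
+\frac{\beta}{1-\lambda_2}\left[\frac{12\epsilon T}{\eta K}+9\eta TKG^2+12TG\sqrt{3\epsilon}\right]\\
&\qquad+\boxed{T}\,\beta(G+2L_1R)(\sqrt N+1)\left[3\sqrt{2\epsilon}+\frac{3\eta KG+2\sqrt{3\epsilon}}{1-\lambda_2}\right].
\end{aligned}
\end{equation}
Since $2\sqrt3\le3\sqrt2$, this follows from \eqref{eq:main} term by term. The boxed factor is absent in print, although the original proof obtains that term by summing over $T$ rounds. The source also calls $\lambda_2$ the second largest eigenvalue, whereas its proof uses the second largest magnitude, as do \citet{liao2023}. Appendix~\ref{apdx:examples} shows that both corrections are needed.
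\end{remark}

\section{Conclusions}

The guarantee for \DROCULO{} follows from two uses of \eqref{eq:key} and one Frank--Wolfe loop. The proof also shows that part of the algorithm is unnecessary. Neither Lemma~\ref{lem:ip} nor the regret analysis uses the warm start $\sum_j a_{ij}\x_m^j$. An agent may therefore start the oracle at any feasible point and transmit only $\tilde\y_m^i$, which halves each message and leaves both theorems intact.

\appendix

\section{The Two Corrections are Necessary}\label{apdx:examples}

Both examples use $N=2$, $\K=[-1,1]$, $\cc=0$, $K=\beta=G=1$, $h=\mathrm{Id}$, noiseless responses, and $\eta=T^{-1/2}$ with $T\ge100$.

\subsection{The factor $T$}

Let all $a_{ij}=\frac12$, so that $\lambda_2=0$, and take $\alpha=\frac12$ and $\epsilon=\eta^2/12$. Let $g_1\equiv1$. Let $g_2(x)$ equal $-1$ for $x\le0$, $1$ for $x\ge\eta/2$, and $-\cos(2\pi x/\eta)$ in between. With $x_+=\max\{x,0\}$, agent $i$ receives in every round
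\[
f_i(x)=6+6x_+^2-g_i(x)(1-x),\qquad \g(f_i,x)=g_i(x).
\]
These functions are continuously differentiable, and $L_1=2\pi/\eta$. They satisfy \eqref{eq:ul}, because
\[
\tfrac12f_i(y)-f_i(x)-g_i(x)(y-x)=\tfrac12f_i(y)-6-6x_+^2+g_i(x)(1-y)\le3y_+^2+\tfrac32(1-y)-3,
\]
and the right side is convex and vanishes at $y=\pm1$.

If $\y_0\in\K$, then \eqref{eq:ip} with $\z=\y_0$ forces $\tilde\y=\y_0$. By induction, for any oracle and all $t\ge2$, we have $(\tilde y_t^1,\tilde y_t^2)=(\eta,-\eta)$, $x_t^1\in[\eta/2,3\eta/2]$ and $x_t^2<0$. Against $u=1$, agent~1 incurs regret $0$ in the first round and $1-x_t^1-6(x_t^1)^2\ge\frac12$ in each later round. So $\mathcal R_\alpha^1\ge(T-1)/2$, whereas \eqref{eq:source} without the boxed factor is $O(\sqrt T)$.

\subsection{The meaning of $\lambda_2$}

Let $A$ swap the two agents, so that its second largest eigenvalue is $-1<1$. Take $\alpha=1$, $\epsilon=\eta^2$, $f_{t,1}(x)=(-1)^tx$ and $f_{t,2}=0$, with $\g$ the derivative. Here $\K$ is the whole ball of radius $R$, so the test in line~4 of Algorithm~\ref{alg:ip} never passes, and the oracle returns $\y_0$ clipped to $[-1,1]$ as $\tilde\y$. By induction,
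\[
\tilde y_t^1=(-1)^{t+1}\min\{1,\eta\lfloor t/2\rfloor\},\qquad \tilde y_{t+1}^2=\tilde y_t^1 .
\]
Since $|x_t^1-\tilde y_t^1|\le\sqrt3\,\eta$, agent~1 has regret $T/2-O(\sqrt T)$ against $u=0$. With $\lambda_2=-1$, however, \eqref{eq:source} would be $O(\sqrt T)$.

\section{Adaptive Adversaries}\label{apdx:adaptive}

Suppose that $f_{t,i}$ may depend on the history before round $t$, so that the maximizer $\uu$ is random. Inequalities \eqref{eq:cons}--\eqref{eq:obj} still hold on every sample path. Put $\xi_t=\frac1N\sum_i(\g_{t,i}(\x_m^i)-\oo_t^i)$ for $t\in\mathcal T_m$, and $S=\sum_t\xi_t$. The $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le G^2$, so $\E S=0$ and $\E\|S\|^2\le TG^2$.

The replacement in Step~3 now adds $\ip S\uu-\sum_m\sum_{t\in\mathcal T_m}\ip{\xi_t}{\x_m^j}$ to \eqref{eq:lin}, and the double sum has mean zero. The remaining term combines with the first term of \eqref{eq:lin}:
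\[
\|\cc-\uu\|^2+2\eta\ip S\uu=\|\cc\|^2+\|\uu\|^2+2\ip{\uu}{\eta S-\cc}\le3R^2+\|\eta S-\cc\|^2 .
\]
The right side has mean at most $4R^2+\eta^2TG^2$. Hence \eqref{eq:main} holds with the extra term $\beta\eta TG^2/2$, which still implies \eqref{eq:source} and Theorem~\ref{thm:main}.

\end{document}
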